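\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tv}{d_{TV}}

\begin{document}
\title{Blackwell's Theorem for Finite Window Policies in POMDPs\\ and the Memory Cost of Quantization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study whether a sufficient statistic of the measurements is sufficient for a controller that uses a sliding window. It is not: noise that stays in the window serves as memory, and a quantizer can destroy this memory while losing no information about the state. We determine, up to universal constants, the window length that repairs the loss. Let $H=1/(1-\beta)$ be the effective horizon and $\kappa$ the largest probability of a quantization bin. To match an unquantized window of length $1\le N\le\sqrt H$ within $\epsilon$, apart from the usual cost of lost information, a quantized window of length
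\[
\Theta\Big(N+\frac{\log(H/\epsilon)}{1/N+\log(1/\kappa)}\Big)
\]
is sufficient for every model and necessary for some. Filter stability is not assumed. If the window is not lengthened, the worst additional loss is of order $\min\{1,\kappa H^2\}$ for fixed $N$. We also show that at a fixed window length, for finite channels with side signals, the Blackwell order is replaced by deterministic post-processing.
\end{abstract}

\section{Introduction}

A partially observed Markov decision process (POMDP) with continuous measurements is commonly made finite in two steps. The measurements are quantized, and the controller is restricted to a window of recent measurements and actions. This paper concerns an interaction between the two steps. We first review the related work.

Finite window approximations for finite models are studied in \cite{WS}. Their near optimality is related to filter stability in \cite{KY22,KY23,GMR}, and \cite{KES} gives lower bounds for general finite state controllers. Kara, Bayraktar and Y\"uksel \cite{KBY} treat continuous measurements. They bound the loss due to quantization for controllers with full memory, and then add a filter stability term for the window. Their quantization bound is applied to controlled diffusions in \cite{DPY}.

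That bound rests on Blackwell's theorem \cite{Bla}. A controller that knows the bin of a measurement can draw a point at random from the bin and treat it as the measurement. A controller with a window cannot do so. It would have to use the \emph{same} point during all the steps in which the measurement remains in the window, and it has no place to keep the point. This leads to our question:
\begin{quote}
\emph{If the controller is restricted to a window in any case, does quantization cost only the information that it removes? If not, how much longer must the window be?}
\end{quote}

It is known that window policies lack perfect recall, so that randomization and time variation can improve them \cite{SJJ,SM}. In team problems, common randomness affects the comparison of information structures \cite{LRS} and can improve controllers of fixed size \cite{BHZ}. Correlation through bounded recall strategies in repeated games is studied in \cite{Per}. To our knowledge, none of this literature compares two channels within the class of window policies, or gives a bound on the window length asked for above. Discounting alone gives a length of order $H\log(1/\epsilon)$. We show that the true dependence on $H$ is logarithmic.

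\medskip
{\bf Contributions.} In Section \ref{sec:upper} we prove two versions of Blackwell's theorem for window policies (Theorem \ref{thm:upper}). The first lengthens the window additively and uses the noise that survives quantization. The second lengthens it by a factor and needs no noise. It rests on a dichotomy: the recent actions either are so unlikely that they will not recur, in which case they can serve as an address for the discarded noise, or are likely, in which case the older noise has been forgotten.

In Section \ref{sec:lower} we show that the better of the two bounds is optimal, jointly in the window length, the horizon, the accuracy and the bin probability (Theorem \ref{thm:rate}). This is the main result. We also find the order of the loss when the window is kept fixed (Theorem \ref{thm:birthday}).

In Section \ref{sec:order} we identify the order on finite channels induced by window policies (Theorem \ref{thm:order}), and we show that even a fully non-informative channel is valuable.

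Several ideas in the proofs come from elsewhere. Reading a random table at an input that does not repeat, and the resulting birthday bound, are standard in cryptography \cite{BDJR}. Christ, Gunn and Zamir \cite{CGZ} use the output of a sampler as such an input once it has become sufficiently unlikely; their sampler has full memory. Exterior products are used to prove forgetting of filters in \cite{AZ}. Our examples are built on the one-time pad, and the proof of Theorem \ref{thm:rate} is related in spirit to the impossibility of encryption with imperfect keys \cite{MP}.

\subsection{Notions for Comparing Channels}

We write $\tv(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$, and logarithms are natural. Let $O$ be a channel between standard Borel spaces $\X$ and $\Y$. A quantizer is a finite Borel partition $\{B_i\}$ of $\Y$, and the quantized channel is $\hat O(i|x)=O(B_i|x)$. We associate two numbers with it:
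\[
\Delta:=\inf_R\sup_{x}\tv\big(R\hat O(\cdot|x),O(\cdot|x)\big),
\qquad
\kappa(\hat O):=\sup_{x,i}\hat O(i|x).
\]
Here $R$ ranges over kernels from bins to $\Y$. The number $\Delta$ is Le Cam's deficiency \cite{LeC}, and it vanishes if the bin is a sufficient statistic. The number $\kappa(\hat O)$ is small when the quantized measurement is itself noisy.

In the setting of \cite[Section 5]{KBY}, we have $O(dy|x)=g(x,y)\lambda(dy)$ for a probability measure $\lambda$, the density is $\alpha_\Y$-Lipschitz in $y$, and the bins have diameter at most $L_\Y$. The choice $R(\cdot|i)=\lambda(\cdot|B_i)$ then gives
\begin{equation}\label{eq:lip}
\Delta\le \alpha_\Y L_\Y/2 .
\end{equation}

\section{Partially Observed Markov Decision Processes and Finite Window Policies}

A \emph{plant} consists of a state space $\X$, a finite action set $\U$, a transition kernel $\mathcal T$, a prior $\mu$ and a measurable cost $c:\X\times\U\to[0,1]$. We have $X_0\sim\mu$ and, conditionally on the past, $Y_t\sim O(\cdot|X_t)$ and $X_{t+1}\sim\mathcal T(\cdot|X_t,U_t)$. For $\beta\in(0,1)$ we put $H=1/(1-\beta)$ and use the normalized cost
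\[
J(O,\gamma)=(1-\beta)\sum_{t\ge0}\beta^tE^{O,\gamma}_\mu[c(X_t,U_t)]\in[0,1].
\]

The window of length $N$ at time $t$ is
\[
I_t^N=(Y_{[t-N,t]},U_{[t-N,t-1]}),
\]
where entries with negative indices are blank. An \emph{$N$-window policy} is a stochastic kernel $\gamma$ from windows to $\U$. The action $U_t$ is drawn from $\gamma(\cdot|I_t^N)$, with fresh randomization at each step. The kernel does not depend on time, as is the case for the policies computed or learned in \cite{KBY,KY23}. We denote the infimum of the cost over these policies by $J^N(O)$. For the quantized channel we write $\hat Y_t$, $\hat I_t^N$ and $J^N(\hat O)$.

We will use the following observation. Suppose that two closed loop processes can be coupled so that, for every $t$, their states and actions up to time $t$ differ with probability at most $a(t+1)+b\binom{t+1}{2}$. Summing the series shows that their costs differ by at most
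\begin{equation}\label{eq:couple}
aH+bH^2 .
\end{equation}

\subsection{Reduction to Seeded Policies}

Blackwell's argument produces a policy of the following kind.

\begin{definition}
Let $(\xi_t)$ be independent uniform variables on $[0,1)$, independent of the noise in the plant and the channel. We call them \emph{seeds}. A \emph{seeded policy} is a rule
\[
U_t=f(\hat I^N_t,\xi_{[t-N,t]}),
\]
where $f$ is measurable and ignores the seeds at blank positions.
\end{definition}

\begin{lemma}\label{lem:seed}
The infimum of $J(\hat O,f)$ over seeded policies is at most $J^N(O)+H\Delta$.
\end{lemma}

\begin{proof}
Take an $N$-window policy $\gamma$ and a kernel $R$ with $\sup_x\tv(R\hat O(\cdot|x),O(\cdot|x))\le a$. Split $\xi_t$ into two independent uniform variables. Use the first to draw $Y_t'\sim R(\cdot|\hat Y_t)$, and the second to draw $U_t\sim\gamma(\cdot|Y'_{[t-N,t]},U_{[t-N,t-1]})$. This is a seeded policy. As long as its loop agrees with the loop of $\gamma$ under $O$, we can couple $Y'_t$ and $Y_t$ with error probability at most $a$. Now apply \eqref{eq:couple}.
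\end{proof}

For $N=0$ a seeded policy is an ordinary randomized policy, so Blackwell's theorem holds as usual. For $N\ge1$ each seed is used several times, and we must remove the need to store it.

\section{Quantization of Observations and Loss in Performance under a Finite Window}\label{sec:upper}

\begin{theorem}\label{thm:upper}
For every plant, channel and quantizer, and all integers $N,k\ge1$,
\begin{align}
J^{N+k-1}(\hat O)&\le J^N(O)+H\Delta+H^2\kappa(\hat O)^k,\label{eq:add}\\
J^{(10k+5)N}(\hat O)&\le J^N(O)+H\Delta+3H^22^{-k}.\label{eq:mult}
\end{align}
\end{theorem}

By Lemma \ref{lem:seed}, it suffices to imitate a given seeded policy $f$. In both proofs we construct window policies $\gamma^\omega$, indexed by a finite table $\omega$ of independent uniform variables, and bound their cost on average over $\omega$. Some fixed table then does at least as well as the average.

\subsection{Seeds Addressed by the Quantized Measurements}

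\begin{proof}[Proof of \eqref{eq:add}]
Index the table by words of $k$ quantized measurements, with blanks allowed. Let $\gamma^\omega$ apply $f$ with each $\xi_s$ replaced by $\omega(\hat Y_{[s-k+1,s]})$. This is a deterministic $(N+k-1)$-window policy. If the entries of the table are drawn when first needed, its loop coincides with the seeded loop until a word repeats.

At times $s\ge0$, a word containing a blank cannot repeat. For $k-1\le s<t$, the words ending at $s$ and $t$ agree only if $\hat Y_j=\hat Y_{j-(t-s)}$ for $k$ consecutive values of $j$. Each equality has probability at most $\kappa(\hat O)$ given the earlier measurements. Hence a repetition by time $t$ has probability at most $\binom{t+1}{2}\kappa(\hat O)^k$, and \eqref{eq:couple} applies.
\end{proof}

\subsection{Seeds Addressed by the Past Actions}

If $\kappa(\hat O)=1$, the quantized measurements may be constant, and the argument above gives nothing. We now read a seed from the table only when the recent actions are unlikely. The other seeds are integrated out by a filter. Fix
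\[
\theta=2^{-k},\qquad \ell=(5k+2)N .
\]
Write $z_t=(\hat Y_t,U_t)$, which is blank for $t<0$. For a sequence $\zeta$ of candidate seed values, let
\[
\chi_j(\zeta)=1\{f(\hat I_j^N,\zeta_{[j-N,j]})=U_j\}\quad (j\ge0),\qquad \chi_j=1\quad(j<0).
\]
The function $\chi_j$ is determined by $z_{[j-N,j]}$. Define
\[
w_t=z_{[t-\ell-N,\,t-1]},\qquad p(w_t)=\int\prod_{j=t-\ell}^{t-1}\chi_j(\zeta)\,d\zeta ,
\]
and call the time $t$ \emph{rare} if $p(w_t)<\theta$. Times $t\le0$ are not rare. In the next three lemmas, all probabilities refer to the seeded loop.

\begin{lemma}\label{lem:repeat}
For $0\le s<t$, the probability that $t$ is rare and $w_s=w_t$ is at most $\theta$.
\end{lemma}

\begin{proof}
If $s<\ell+N$, the two words have different numbers of blanks. Otherwise put $b=t-\ell-N$. Equality means that $z_j=z_{j-(t-s)}$ for $b\le j<t$. Even if the words overlap, this recursion forces $w_t$ to equal a word $\bar w$ determined by $z_{[0,b-1]}$. On the event in question, $p(\bar w)<\theta$, and $\xi_{[b,t-1]}$ lies in the set of measure $p(\bar w)$ cut out by the constraints of $\bar w$. These seeds are independent of $z_{[0,b-1]}$.
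\end{proof}

Consider an observer to whom $\xi_t$ is disclosed exactly at the rare times. Let $\nu_t$ be the point mass at $\xi_t$ if $t$ is rare, and Lebesgue measure on $[0,1)$ otherwise. The observer's information is
\[
\G_t=\sigma\big(X_{[0,t]},\hat Y_{[0,t]},U_{[0,t-1]},\nu_{[0,t]}\big).
\]
Define
\[
Z_{a,t}=\int\prod_{j=a}^{t-1}\chi_j(\zeta)\prod_{i<t}\nu_i(d\zeta_i),\qquad Z_t=Z_{0,t},
\]
where empty products equal one. Let $\rho_t^a$ be the law of $\zeta_{[t-N,t-1]}$ under the measure in this integral, normalized by $Z_{a,t}$. Let $\pi_t^a$ be the law of $f(\hat I_t^N,\zeta_{[t-N,t]})$ under $\rho_t^a\otimes\nu_t$. If $Z_{a,t}=0$, let $\pi_t^a$ select a fixed action. We abbreviate $\rho_t=\rho_t^0$ and $\pi_t=\pi_t^0$.

Given $\G_t$, the seeds up to time $t$ have the law $Z_t^{-1}\prod_{j<t}\chi_j\prod_{i\le t}\nu_i$. This follows by induction. Observing $U_t$ multiplies the density by $\chi_t$. The pair $(X_{t+1},\hat Y_{t+1})$ is then conditionally independent of the seeds. Finally, $\xi_{t+1}$ is fresh, and its disclosure is decided by variables already observed. In particular, almost surely,
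\begin{equation}\label{eq:bayes}
\Pr(U_t=u\,|\,\G_t)=\pi_t(u),\qquad \pi_t(U_t)=Z_{t+1}/Z_t,\qquad Z_{a,t}\ge Z_t>0 .
\end{equation}

The next lemma says that the filter of the seeds forgets along every likely stretch of actions, whatever $f$ is.

\begin{lemma}\label{lem:forget}
If $a\ge0$ and $r=\lfloor(s-a)/N\rfloor\ge1$, then almost surely
\[
\tv(\rho_s,\rho_s^a)\le \frac{2^{-r}Z_a}{Z_s\,Z_{a,s}} .
\]
\end{lemma}

\begin{proof}
See Appendix \ref{app:forget}.
\end{proof}

Along an unlikely stretch the seeds are disclosed, so no filtering is needed. The two cases together give the following estimate.

\begin{lemma}\label{lem:trunc}
With $a(t)=t-\ell+N$, we have $E\big[\tv(\pi_t,\pi_t^{a(t)})\big]\le2t\theta$ for all $t\ge0$.
\end{lemma}

\begin{proof}
See Appendix \ref{app:trunc}.
\end{proof}

\begin{proof}[Proof of \eqref{eq:mult}]
Index the table by the possible words $w$. Let $\gamma^\omega$ draw $U_t$ from $\pi_t^{a(t)}$, computed with $\nu_i$ equal to the point mass at $\omega(w_i)$ at each rare time $i$. The computation uses $\hat I_t^N$, the functions $\chi_j$ for $a(t)\le j<t$, and the words $w_i$ for $t-\ell\le i\le t$. It is therefore a time-invariant function of a window of length $2\ell+N=(10k+5)N$.

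By \eqref{eq:bayes}, the variables $(X_t,\hat Y_t,\nu_t,U_t)$ of the seeded loop can be generated sequentially, by drawing a fresh uniform variable at each rare time and drawing $U_t$ from $\pi_t$. Couple this process with the loop of $\gamma^\omega$. Use the same uniform variable whenever a table entry is needed for the first time, and couple the two actions maximally.

The processes separate at time $t$ only if $t$ is rare and $w_t$ has occurred before, or if the coupling of the actions fails. By Lemmas \ref{lem:repeat} and \ref{lem:trunc}, this has probability at most $t\theta+2t\theta$. So they separate by time $t$ with probability at most $3\theta\binom{t+1}{2}$, and \eqref{eq:couple} completes the proof.
\end{proof}

\subsection{A Discussion on Theorem \ref{thm:upper}}

The random policies $\gamma^\omega$ depend on $f$ but not on the plant, and the bounds do not involve the numbers of actions or bins. The filter whose stability is used is the filter of the seeds. Nothing is required of the filter of the state.

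Let $J^*(O)$ be the optimal cost with full memory. In the setting of \eqref{eq:lip}, the case $k=1$ of \eqref{eq:add} gives
\[
J^N(\hat O)-J^*(O)\le\big(J^N(O)-J^*(O)\big)+\tfrac12H\alpha_\Y L_\Y+H^2\kappa(\hat O).
\]
Thus any guarantee for unquantized windows carries over to quantized windows at a finite resolution, whether or not the quantized filter is stable. The last term can be made arbitrarily small by lengthening the window. It has no counterpart for controllers with full memory, and we show next that it cannot be dropped.

\section{Lower Bounds on the Window Length and the Loss}\label{sec:lower}

\subsection{Test Plants and the One-Time Pad}

A \emph{test plant} has finitely many states and action set $\Z_q$. It runs a prescribed test at zero cost and then enters one of two absorbing states: \emph{pass}, with cost $0$, or \emph{fail}, with cost $1$. Failing at time $\tau$ contributes $\beta^\tau$ to $J$. The state determines a signal
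\[
S_t\in\Z_q\cup\{\mathsf{idle},\mathsf{keep},\mathsf{query}\}
\]
and the law of a finite valued noise letter $V_t$. The measurements are
\[
Y_t=(S_t,V_t,\xi_t),\qquad \hat Y_t=(S_t,V_t),
\]
where $\xi_t$ is uniform and independent of the state and of $V_t$. Hence $\Delta=0$.

These models satisfy the assumptions leading to \eqref{eq:lip}, with $\alpha_\Y L_\Y$ as small as we wish. To see this, enumerate the pairs $(s,v)$ by integers $j(s,v)$ and encode $(s,v,\xi)$ as $j(s,v)+h\xi$ for small $h>0$.

A nonzero action on the signal $\mathsf{idle}$ causes immediate failure. Changing a policy so that it plays $0$ on this signal cannot increase its cost, so we consider only such policies.

The tests consist of \emph{rounds} that are $N$ steps apart, with idle steps between them. The first round announces a message $m\in\Z_q$ as its signal. It is followed by some $\mathsf{keep}$ rounds and one $\mathsf{query}$ round. The action in the query round is the \emph{answer}. With $e_t=\lfloor q\xi_t\rfloor$, the \emph{pad policy} is
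\[
U_t=\begin{cases}
m+e_t, & S_t=m\in\Z_q,\\
U_{t-N}-e_{t-N}+e_t, & S_t=\mathsf{keep},\\
U_{t-N}-e_{t-N}, & S_t=\mathsf{query}.
\end{cases}
\]
This is a deterministic $N$-window policy for $O$. It always answers $m$. Its actions in the earlier rounds are nevertheless independent and uniform given $m$.

\subsection{The Exchange Rate between Quantization and Window Length}

Let $W(N,\kappa,H,\epsilon)$ be the least $N'$ such that
\begin{equation}\label{eq:W}
J^{N'}(\hat O)\le J^N(O)+H\Delta+\epsilon
\end{equation}
for all plants, channels and quantizers with $\kappa(\hat O)\le\kappa$.

\begin{theorem}\label{thm:rate}
There are universal constants $c_1,c_2>0$ such that, for $H\ge16$, $1\le N\le\sqrt H$, $0<\kappa\le1$ and $0<\epsilon\le1/2$,
\[
c_1\Big(N+\frac{\log(H/\epsilon)}{1/N+\log(1/\kappa)}\Big)\le W(N,\kappa,H,\epsilon)\le c_2\Big(N+\frac{\log(H/\epsilon)}{1/N+\log(1/\kappa)}\Big).
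\]
The lower bound already holds for test plants with at most four actions.
\end{theorem}

For the lower bound, the plant will vary the law of $V_t$ without telling the controller. A policy that imitates the pad under all these laws would, by extrapolation, imitate it with no noise at all, which is impossible. The extrapolation step is the following.

\begin{lemma}\label{lem:extra}
Let $n,L\ge1$ be integers and $0<\kappa\le1$. Put
\[
d=\lceil22n(1-\kappa)\rceil+L+1,\qquad \eta=2^{-L-2}(\kappa/11)^d,\qquad p_i=(1-\kappa)(1+\kappa i/d)\quad(0\le i\le d).
\]
Let $P(p)$ be the expectation of a $[0,1]$-valued function of $n$ independent Bernoulli$(p)$ variables, and let $a\in\mathbb R$. If $|P(0)-a|\ge2^{-L-1}$, then $|P(p_i)-a|\ge\eta$ for some $i$.
\end{lemma}

\begin{proof}
See Appendix \ref{app:extra}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
We write $C$ for universal constants. By \eqref{eq:add}, $W\le N+\log(H^2/\epsilon)/\log(1/\kappa)$ when $\kappa<1$. By \eqref{eq:mult}, $W\le CN\log(H/\epsilon)$. The smaller of the two gives the upper bound. For the lower bound, suppose that $N'$ satisfies \eqref{eq:W} for all test plants with $q\le4$ and $\kappa(\hat O)\le\kappa$.

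\emph{Step 1: $N'\ge N$.} Let $V_t$ be uniform on $\lceil1/\kappa\rceil$ letters. Announce a uniform $m\in\Z_4$ at time $0$, query at time $N$, and fail on a wrong answer. The pad has cost zero. If $N'<N$, the answer of an $N'$-window policy is independent of $m$. Its cost is then $\frac34\beta^{N+1}\ge\frac34\cdot\frac{11}{16}>\frac12$, a contradiction.

We may therefore define
\[
\cE=N'\big(1/N+\log(1/\kappa)\big)\ge1,\qquad L=\lfloor N'/N\rfloor+1,\qquad n=N'+LN+1 .
\]
Note that $L\le2N'/N$ and $n\le4N'$. Take $d$, $\eta$ and $p_i$ from Lemma \ref{lem:extra}. Since $1-\kappa\le\min\{1,\log(1/\kappa)\}$, both $d$ and $d\log(1/\kappa)$ are at most $92\cE$. Hence
\begin{equation}\label{eq:sizes}
d\le C\cE,\qquad \eta\ge e^{-C\cE},\qquad n\le4N\cE .
\end{equation}
It remains to prove that $\log(H/\epsilon)\le C\cE$.

\emph{Step 2: one episode.} Let $q=2$. An \emph{episode} with parameters $(p,m)$ consists of $N'$ idle steps, a round announcing $m$, then $L-1$ keep rounds, and a query round. It lasts $n$ steps. During the episode, $V_t=0$ with probability $1-p$, and otherwise $V_t$ is uniform on $\{1,\dots,\lceil1/\kappa\rceil\}$. For $p=p_i$ every letter has probability at most $\kappa$. The absorbing states use $p=p_0$.

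For $b\in\Z_2$, let $A_b$ be the event that all actions of the episode before the query are $0$ and the answer is $b$. Under the pad its probability is
\[
a_{m,b}=2^{-L}1\{m=b\}.
\]

Fix an $N'$-window policy for $\hat O$. Because of the initial idle steps, its window at each round lies within the episode. Different episodes therefore have independent outcomes given their parameters, and the probability $P_{m,b}(p)$ of $A_b$ does not depend on when the episode is run. Conditioning on the variables $1\{V_t\ne0\}$ shows that $P_{m,b}$ has the form required in Lemma \ref{lem:extra}.

Suppose that $p=0$ and that all actions before the query are $0$. Since $LN>N'$, the window at the query is then a fixed word that does not depend on $m$. Thus the $2\times2$ matrix $(P_{m,b}(0))$ has rank at most one. If all its entries were at distance less than $2^{-L-1}$ from those of $(a_{m,b})$, its determinant would be positive. So Lemma \ref{lem:extra} applies to some entry, and
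\begin{equation}\label{eq:gap}
\max_{i,m,b}|P_{m,b}(p_i)-a_{m,b}|\ge\eta
\end{equation}
for every $N'$-window policy.

\emph{Step 3: dependence on $H$.} Let the plant run $r=\lceil32(d+1)/\eta^2\rceil$ episodes for each pair $(p_i,m)$. This takes $\tau=2(d+1)rn$ steps. It passes if and only if, for all $i,m,b$, the empirical frequency of $A_b$ is at distance less than $\eta/2$ from $a_{m,b}$.

By Chebyshev's inequality, each frequency deviates from its mean by $\eta/2$ or more with probability at most $1/(r\eta^2)$. So the pad fails with probability at most $1/8$. By \eqref{eq:gap}, every $N'$-window policy for $\hat O$ fails with probability at least $7/8$. Hence
\[
\tfrac12\ge\epsilon\ge\tfrac34\beta^\tau\ge\tfrac34(1-\tau/H),
\]
and $\tau\ge H/3$. On the other hand, \eqref{eq:sizes} gives $\tau\le Ne^{C\cE}\le\sqrt H\,e^{C\cE}$. Therefore $\log H\le C\cE$.

\emph{Step 4: dependence on $\epsilon$.} Let the plant choose $(i,m,b)$ uniformly and run two episodes with parameters $(p_i,m)$. Let $D_j$ be the indicator of $A_b$ in episode $j$, minus $a_{m,b}$. The plant fails with probability $(1+D_1D_2)/2$.

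Under the pad, $E[D_1D_2]=0$. Under an $N'$-window policy for $\hat O$, independence and \eqref{eq:gap} give $E[D_1D_2]\ge\eta^2/(4(d+1))$. Since $\beta^{2n}\ge e^{-4n/H}\ge e^{-16\cE}$, we obtain
\[
\epsilon\ge\frac{\beta^{2n}\eta^2}{8(d+1)}\ge e^{-C\cE}.
\]
Together with Step 3, this gives $\log(H/\epsilon)\le C\cE$.
\end{proof}

\subsection{Loss in Performance at a Fixed Window Length}

With $k=1$, \eqref{eq:add} bounds the additional loss by $H^2\kappa(\hat O)$. For fixed $N$ this is the correct order.

\begin{theorem}\label{thm:birthday}
Let $N,M\ge1$ be integers and $H\ge8N$. There is a test plant with $\kappa(\hat O)=1/M$ and
\[
J^N(\hat O)-J^N(O)\ge\frac1{3000}\min\Big\{1,\frac{H^2}{N^2M}\Big\}.
\]
\end{theorem}

\begin{proof}
Let $V_t$ be uniform on $M$ letters and put $\varrho=\beta^N$. The plant announces a uniform $m\in\Z_q$ at time $0$. It then holds $K$ keep rounds, where $\Pr(K=j)=(1-\varrho)\varrho^{j-1}$ for $j\ge1$, followed by a query. After the query it fails if the answer is wrong or if two keep rounds had the same action. The cost of the pad is at most $E\binom K2/q$, which tends to zero as $q\to\infty$. We bound the cost under $\hat O$ uniformly in $q$.

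The cost of a policy is
\[
E\big[\beta\varrho^{K+1}1\{\text{fail}\}\big]=\frac{\beta\varrho^2}{1+\varrho}\,\tilde P(\text{fail})\ge\frac5{16}\tilde P(\text{fail}),
\]
where $\tilde P$ is the law of the same system with $\varrho^2$ in place of $\varrho$ in the law of $K$. We work under $\tilde P$ and fix an $N$-window policy for $\hat O$.

Suppose that a keep round has noise letter $v$ and action $u$. The next round sees nothing older than this round, and $K$ is geometric. Hence the conditional law of the final answer, given $m$ and the past, is a kernel $\varphi(\cdot|v,u)$. Put
\[
A_v(m)=\{u:\varphi(m|v,u)>1/2\}.
\]
For each $v$, these are $q$ disjoint subsets of $\Z_q$. So $|A_v(m)|\le1$ for at least half of the messages.

Call a keep round \emph{bad} if its action repeats that of an earlier keep round, or lies outside $A_v(m)$ for its letter $v$. Given the history up to the first bad round, failure has probability at least $1/2$.

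Let $\mathcal R$ be the event that two keep rounds have the same letter, and let $v^*$ be the first repeated letter. If $\mathcal R$ occurs and $|A_{v^*}(m)|\le1$, then one of these two rounds is bad. Since $K$ and the letters are independent of $m$, we conclude that $\tilde P(\text{fail})\ge\tilde P(\mathcal R)/4$.

Take $j=\lfloor H/(4N)\rfloor+1\ge3$. Then $\tilde P(K\ge j)=\beta^{2N(j-1)}\ge1/2$ and $\binom j2\ge H^2/(48N^2)$. Therefore
\[
\tilde P(\mathcal R)\ge\frac12\Big(1-e^{-\binom j2/M}\Big)\ge\frac1{192}\min\Big\{1,\frac{H^2}{N^2M}\Big\}.
\]
Since $\frac5{16}\cdot\frac14\cdot\frac1{192}>\frac1{3000}$, the result follows for large $q$.
\end{proof}

\section{Comparison of Channels under a Fixed Window}\label{sec:order}

We now ask when one channel is at least as good as another at the same window length. Let $O_1$ and $O_2$ be channels from a finite set $\mathbb A$ to finite sets $\Y_1$ and $\Y_2$. Consider finite plants whose state determines a label $a_t\in\mathbb A$ and a side signal $S_t$. Under $O_i$ the controller observes $(S_t,Y_t)$, where $Y_t\sim O_i(\cdot|a_t)$. With full memory, it suffices that $O_2$ be a garbling of $O_1$. With a window, the garbling must be deterministic.

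\begin{theorem}\label{thm:order}
Fix $N\ge1$ and $\beta\in(0,1)$. Then $J^N(O_1)\le J^N(O_2)$ for all such plants if and only if there is a map $\psi:\Y_1\to\Y_2$ with $O_2(\cdot|a)=O_1(\psi^{-1}(\cdot)|a)$ for all $a\in\mathbb A$.
\end{theorem}

\begin{proof}
If $\psi$ exists, the controller can apply it to each entry of its window. Suppose that it does not. Discard the outputs of $O_1$ that have probability zero under every label, and identify $\Y_2$ with $\Z_q$.

We use rounds and idle steps as before, with independent uniform labels. The plant announces a uniform $m\in\Z_q$ at time $0$, holds $K$ keep rounds with $K$ uniform on $\{1,2\}$, and queries. Writing $\mathbf e(u)$ for the unit vectors of $\mathbb R^q$, define the score
\[
G=1\{K=2,\ a_N=a_{2N}\}\,\big\langle\mathbf e(U_N-m)-O_2(\cdot|a_N),\ \mathbf e(U_{2N}-m)-O_2(\cdot|a_{2N})\big\rangle\in[-2,2].
\]
Under $O_2$, the pad with $e_t=Y_t$ always answers correctly and has $E[G]=0$.

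Consider a policy for $O_1$ that answers correctly almost surely. Let $A_y(m)$ be the set of actions that it plays with positive probability in a keep round with measurement $y$ and message $m$. This set is nonempty. After any keep round, the query follows with positive probability, and the law of the answer then depends only on the measurement and the action of that round. So for each $y$ the $q$ sets $A_y(m)$ are disjoint, and hence they are singletons. Write $A_y(m)=\{m+\psi_m(y)\}$. Then
\[
E[G]=\frac1{2q|\mathbb A|^2}\sum_{m,a}\big\|O_1(\psi_m^{-1}(\cdot)|a)-O_2(\cdot|a)\big\|_2^2>0 .
\]

The policies for $O_1$ that play $0$ when idle form a compact set, on which $E[G]$ and $\Pr(\text{wrong answer})$ are continuous. By the above, the second quantity is bounded away from zero on $\{E[G]\le0\}$. So for large $\Lambda$, the minimum of $\Lambda\Pr(\text{wrong answer})+E[G]$ is positive. Let the plant fail at time $3N+1$ with probability $(\Lambda1\{\text{wrong answer}\}+G+2)/(\Lambda+4)$. Then $J^N(O_1)>J^N(O_2)$.
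\end{proof}

In particular, merging two possible outputs of a finite channel always harms some window controller, even when their likelihoods are proportional.

\subsection{Discretization Rate and Window Length for Non-Informative Channels}

It is remarked in \cite[Section 6.2]{KBY} that a finer quantizer brings no improvement when the measurements are independent of the state. This is true for the approximate model constructed there. For the best window policy it is false, and no side signals are needed to show this.

\begin{prop}\label{prop:blind}
Let $O(\cdot|x)$ be uniform on $[0,1]$ for all $x$, and let $\hat O$ have a single bin. Let $N\ge2$ be even, $N'\ge0$ and $k=\lceil2(N'+2)/N\rceil$. There is a finite plant with two actions such that
\[
J^{N'}(\hat O)\ge\tfrac12,\qquad J^N(O)\le N(k\,11^k+5)/H .
\]
\end{prop}

Thus pure noise can be worth a factor of order $\log(H/N)$ in window length.

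\begin{proof}
Let $\U=\{0,1\}$, and call the distance between successive actions $1$ a \emph{gap}. The cost is $1$ until an odd gap of length at least $N'+2$ is completed, and $0$ afterwards. If an even gap is completed first, the cost remains $1$ forever.

Under $\hat O$, the window is constant once the last $N'$ actions are $0$. So, given the past, the probability that the next gap equals $g$ is nonincreasing for $g\ge N'+1$. Each gap is therefore at least as likely to be even as to be odd and at least $N'+2$. This gives the first bound.

Under $O$, call $t$ a \emph{marker} if $Y_t<1/N$. Play $1$ if there is no marker in $[t-N,t-1]$, or if $t$ is a marker at an odd distance from the previous one. Otherwise play $0$. A gap longer than one starts at a marker and passes through markers at even spacings. It ends either after an odd spacing or $N+1$ steps after a marker. So every gap is odd.

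The spacings between markers are independent and geometric with mean $N$. A spacing is even and lies in $(N/2,N]$ with probability at least $1/(4e)>1/11$. Any $k$ consecutive spacings of this kind lie inside one gap, whose length then exceeds $N'+2$. That gap is completed by the end of the next spacing longer than $N$, and each spacing is that long with probability at least $1/4$. Group the spacings into batches of $k$. By Wald's identity, the expected time until the cost becomes zero is at most $N+kN11^k+4N$. This gives the second bound.
\end{proof}

\section{Concluding Remarks and a Discussion}

For a window controller, quantization has two costs. The first is lost information, measured by $\Delta$. The second is lost noise, measured by $\kappa(\hat O)$. At a fixed window length, keeping the second cost small in the worst case requires bins of probability $O((1-\beta)^2)$. Alternatively, it can be removed by a longer window, whose length is given by Theorem \ref{thm:rate}.

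The lower bounds are worst case statements about time-invariant policies. A policy that may depend on time can build a fixed realization of the seeds into its rule, and then the second cost disappears.

For $\kappa<1$, the proof of Theorem \ref{thm:rate} uses quantized noise whose law depends on the hidden state. We do not know the required window length when the quantized measurement contains a component with a known law, independent of the state.

\appendix

\section{Proof of Lemma \ref{lem:forget}}\label{app:forget}

Put $b=s-rN\ge a$. For $1\le i\le r$, let $D_i=[b+(i-1)N,\,b+iN-1]$, and let $\mathcal H_i$ be the $L^2$ space of the probability measure $\prod_{j\in D_i}\nu_j$. The last block is $D_r=[s-N,s-1]$.

For $i\ge2$, the function $\prod_{j\in D_i}\chi_j$ depends only on $(\zeta_{D_{i-1}},\zeta_{D_i})$. It is the kernel of an integral operator $K_i:\mathcal H_i\to\mathcal H_{i-1}$. Since the kernel is bounded by one, the Hilbert--Schmidt norm of $K_i$ is at most one. Its two largest singular values therefore satisfy
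\[
\|\wedge^2K_i\|=\sigma_1\sigma_2\le\tfrac12(\sigma_1^2+\sigma_2^2)\le\tfrac12 .
\]
For $K=K_2\cdots K_r$, which is the identity if $r=1$, it follows that $\|\wedge^2K\|\le2^{-(r-1)}$.

Define functions of $\zeta_{D_1}$ by
\[
\phi=\int\prod_{j=0}^{b+N-1}\chi_j\prod_{i<b}\nu_i(d\zeta_i),\qquad
\phi'=\int\prod_{j=a}^{b+N-1}\chi_j\prod_{i<b}\nu_i(d\zeta_i).
\]
Then $0\le\phi\le Z_b\le Z_a$ and $0\le\phi'\le1$. For a Borel set $A$ of values of $\zeta_{D_r}$, we have $Z_s\rho_s(A)=\langle\phi,K1_A\rangle$ and $Z_{a,s}\rho_s^a(A)=\langle\phi',K1_A\rangle$. Hence
\begin{align*}
Z_sZ_{a,s}\big(\rho_s(A)-\rho_s^a(A)\big)
&=\langle\phi,K1_A\rangle\langle\phi',K1_{A^c}\rangle-\langle\phi,K1_{A^c}\rangle\langle\phi',K1_A\rangle\\
&=\big\langle\phi\wedge\phi',\,(\wedge^2K)(1_A\wedge1_{A^c})\big\rangle .
\end{align*}
Here $\|\phi\wedge\phi'\|\le Z_a$ and $\|1_A\wedge1_{A^c}\|\le\|1_A\|\,\|1_{A^c}\|\le1/2$. The right side is thus at most $2^{-r}Z_a$ in absolute value. \qed

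\section{Proof of Lemma \ref{lem:trunc}}\label{app:trunc}

Write $a=a(t)$. If $a\le0$, then $\pi_t^a=\pi_t$. So assume that $a>0$, which implies $t\ge N+1$.

If all times in $[t-N,t-1]$ are rare, then $\rho_t$ and $\rho_t^a$ are the same point mass, and again $\pi_t^a=\pi_t$. In this case set $\sigma=\infty$. Otherwise let $\sigma$ be the first time in this interval that is not rare. It is a stopping time for $(\G_s)$.

\emph{The error at time $\sigma$.} Fix $s\in[t-N,t-1]$ and put $\Lambda_s=Z_s/Z_{s-\ell}$. By \eqref{eq:bayes}, $\Lambda_s$ is the product of $\pi_j(U_j)$ over $\max\{0,s-\ell\}\le j<s$. Likewise, $p(w_s)$ is the product over the same indices of $q_j(U_j)$, where
\[
q_j(u)=\frac{\int1\{f(\hat I_j^N,\zeta_{[j-N,j]})=u\}\prod_{i=s-\ell}^{j-1}\chi_i\,d\zeta}{\int\prod_{i=s-\ell}^{j-1}\chi_i\,d\zeta}
\]
and $0/0=0$. The vector $q_j$ is $\G_j$-measurable and has sum at most one, so $E[q_j(U_j)/\pi_j(U_j)\,|\,\G_j]\le1$. Hence $E[p(w_s)/\Lambda_s]\le1$, and Markov's inequality gives
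\begin{equation}\label{eq:lr}
\Pr\big(s\text{ is not rare and }\Lambda_s<\theta^2\big)\le\theta .
\end{equation}

The constraints $\chi_j$ with $j<a-N$ and those with $j\ge a$ involve disjoint sets of seeds. Dropping the constraints between them gives $Z_s\le Z_{a-N}Z_{a,s}$. Since $a-N=t-\ell\ge s-\ell$, we also have $Z_a\le Z_{a-N}\le Z_{s-\ell}$. Thus
\[
Z_{a,s}\ge\Lambda_s,\qquad Z_s/Z_a\ge\Lambda_s .
\]
Moreover, $s-a\ge\ell-2N=5kN$. Lemma \ref{lem:forget} now yields $\tv(\rho_s,\rho_s^a)\le\theta^5\Lambda_s^{-2}$, which is at most $\theta$ when $\Lambda_s\ge\theta^2$. Using \eqref{eq:lr} for the $N$ possible values of $s$, we obtain
\begin{equation}\label{eq:sigma}
E\big[\tv(\rho_\sigma,\rho_\sigma^a)\,1\{\sigma<\infty\}\big]\le(N+1)\theta .
\end{equation}

\emph{From time $\sigma$ to time $t$.} Condition on $\G_s$, on the event $\sigma=s$. The continuation of the seeded loop is generated from the seeds $\xi_{[s-N,s]}$, whose law is $\rho_s\otimes\nu_s$, and from fresh randomness. Consider a second continuation in which these seeds have the law $\rho_s^a\otimes\nu_s$. Let $Q$ and $Q'$ be the laws of the variables generating $\G_t$ in the two continuations.

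The induction that proved \eqref{eq:bayes} shows that, in the second continuation, the conditional law of $U_t$ given $\G_t$ is $\pi_t^a$. The two continuations apply the same kernel to the seeds. Hence both $\tv(Q,Q')$ and $\tv(Q\otimes\pi_t,Q'\otimes\pi_t^a)$ are at most $\tv(\rho_s,\rho_s^a)$. By the triangle inequality,
\[
E\big[\tv(\pi_t,\pi_t^a)\,\big|\,\G_s\big]=\tv(Q\otimes\pi_t,Q\otimes\pi_t^a)\le2\,\tv(\rho_s,\rho_s^a).
\]
With \eqref{eq:sigma}, this gives $E[\tv(\pi_t,\pi_t^a)]\le2(N+1)\theta\le2t\theta$. \qed

\section{Proof of Lemma \ref{lem:extra}}\label{app:extra}

If $\kappa=1$, every $p_i$ is zero and the claim is immediate. Let $\kappa<1$ and $F=P-a$. Differentiating the expectation one coordinate at a time gives $|F^{(j)}|\le(2n)^j$ on $[0,1]$ for $j\ge1$. The nodes $p_i$ lie in $[0,1]$ and satisfy $p_i\le2(1-\kappa)$.

Let $\Pi$ be the polynomial of degree at most $d$ that agrees with $F$ at the nodes. The remainder formula for interpolation gives
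\[
|F(0)-\Pi(0)|\le\frac{(4n(1-\kappa))^{d+1}}{(d+1)!}\le\Big(\frac{4en(1-\kappa)}{d+1}\Big)^{d+1}\le2^{-(d+1)}\le2^{-L-2},
\]
where we used $8e<22$. So $|\Pi(0)|\ge2^{-L-2}$.

The nodes have spacing $\kappa(1-\kappa)/d$. Lagrange's formula therefore gives
\[
|\Pi(0)|\le\max_i|F(p_i)|\sum_{j=0}^d\frac{(2d/\kappa)^d}{j!\,(d-j)!}
=\frac{(4d/\kappa)^d}{d!}\max_i|F(p_i)|\le\Big(\frac{11}{\kappa}\Big)^d\max_i|F(p_i)| ,
\]
and the claim follows. \qed

\end{document}
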